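\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{keybox}{colback=blue!4,colframe=black,boxrule=0.5pt,arc=1pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\bd}{\operatorname{bd}}

\title{Learning Markov Random Fields via Noisy Parity:\\
A Worst-Case to Average-Case Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy parity is a Markov random field with a single interaction. This is the
standard explanation of why learning a field of degree $d$ on $n$ variables
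takes time $n^{\Theta(d)}$, and it leaves open whether general fields are harder
still. We prove that, at bounded width, they are not. For every fixed width,
including widths that allow low-temperature phases, structure learning has
\emph{exactly the same} optimal exponent as learning sparse parities with noise
under the \emph{uniform} distribution: one problem is solvable in time about
$n^{cd}$ if and only if the other is. The reduction treats the parity algorithm
as a black box, makes no assumption on its sample size, and allows arbitrarily
weak edges. For interactions of constant strength we also remove the bound on
the degree. In particular, a polynomial-time algorithm for noisy parity would
learn the conditional distributions of every bounded-width field, of any order,
to any constant accuracy in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{Markov random field} (MRF) on $\{-1,1\}^n$ is a distribution whose
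conditional independences are described by a graph. Recovering this graph from
independent samples is a central problem of unsupervised learning. If every
vertex has at most $d$ neighbors, exhaustive search solves it in time $n^{O(d)}$
\citep{bms}. Pairwise models can be learned in nearly quadratic time
\citep{bresler}, but for higher-order interactions all known algorithms have an
exponent that grows linearly with the order \citep{hkm,km}.

\citet{bgs} asked whether models of degree $d$ can be learned with substantially
less than $n^d$ computation. The known obstacle is the \emph{sparse noisy parity}
problem, whose examples are samples from an MRF. This is a very special instance.
It has one interaction, and all but $d+1$ of its variables are independent fair
coins. A general field has many overlapping interactions of unrelated sizes. It
can have long-range correlations and many phases, and it can be hard to sample
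even when its parameters are known. It is therefore not clear that a fast
algorithm for noisy parity would be of any use for learning it. To our knowledge,
no reduction in this direction was known.

We give such a reduction for fields of bounded width, the class studied by
\citet{km}. For this class, the question of \citet{bgs} turns out to be
equivalent to the same question about noisy parity.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A sieve for dependent inputs.} Any algorithm for noisy parity under
the uniform distribution can be used to list the parities that correlate with a
label under an \emph{unknown} distribution, provided that no coordinate is too
predictable from the earlier ones (Theorem~\ref{thm:sieve}).

\item \textbf{Unbounded degree and order.} Learning the conditional distributions
of a bounded-width field to constant accuracy reduces to noisy parity with
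polynomial overhead (Theorem~\ref{thm:fields}). Recovering its graph at constant
strength reduces with an overhead that does not affect the exponent
(Theorem~\ref{thm:graph}).

\item \textbf{Equality of exponents.} For fields of degree $d$ we handle edges of
any strength (Theorem~\ref{thm:main}). The resulting upper bound matches the
known reduction in the other direction (Corollary~\ref{cor:exponent}).
\end{itemize}

\paragraph{Outline of the paper.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background}
defines the two problems. Section~\ref{sec:reduction} states the reductions and
explains how they work. Section~\ref{sec:discussion} discusses their scope. All
proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

Structure learning without correlation decay was made efficient for Ising models
by \citet{bresler}, who greedily builds a superset of each neighborhood and then
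prunes it. \citet{hkm} extended this method to higher-order fields, and we use it
as an outer loop. \citet{vmlc} and \citet{km} instead estimate each conditional
distribution by convex optimization. On the negative side, \citet{bgs} proved an
$\Omega(n^{d/2})$ lower bound for statistical algorithms, and \citet{km} observed
that a substantially faster learner would yield a faster algorithm for sparse
noisy parity. \citet{gmm} avoid this barrier by observing Glauber dynamics in
place of independent samples.

For parities of $k$ variables, the algorithms of \citet{valiant} and \citet{kkk}
run in time about $n^{\omega k/3}$, where $\omega$ is the exponent of matrix
multiplication. \citet{fgkp} showed that noisy parity is complete for agnostic
learning of parities under the \emph{uniform} distribution. They isolate one
Fourier coefficient with a random subspace, a device that we borrow. Their
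reduction loses a polynomial in the sample size of the parity algorithm, so in
general it does not preserve exponents. \citet{beretta} proved an equivalence
between noisy parity and learning junta distributions, which are uniform outside
a few coordinates. \citet{kmv} learn parities agnostically under any distribution
in time $2^{O(n/\log n)}$, using a specific algorithm rather than a reduction.
\citet{blvw} and \citet{yz} reduce worst-case decoding of suitable codes at low
noise to noisy parity by adding up samples. That sums of independent
unpredictable sources approach the uniform distribution is due to \citet{sv}.

Finally, \citet{ferrere} divide a parity by the marginal probability of its
variables, which makes it orthogonal to the functions of fewer of those variables
under any distribution of full support. \citet{hk} obtain an orthonormal basis by
centering each variable given its parents in a Bayesian network. The weights of
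Definition~\ref{def:weights} combine these two techniques. We use them with the
observation, familiar from DNF learning \citep{jackson}, that a function
correlated with a conjunction is correlated with a term of its expansion.

\section{Background}\label{sec:background}

\paragraph{Notations.}
Let $n\ge2$ and $\Omega=\{-1,1\}^n$. For $A\subseteq[n]$, put
$\chi_A(x)=\prod_{i\in A}x_i$, and let $x^A$ be $x$ with the coordinates in $A$
flipped. The \emph{monomials} of $q=\sum_Aq_A\chi_A$ are the sets $A$ with
$q_A\neq0$. We write
\[
\|q\|_1=\sum_A|q_A|,\qquad \|q\|_{\max}=\max_A|q_A|,\qquad
\partial_vq=\sum_{A\ni v}q_A\chi_{A\setminus\{v\}} .
\]
For $X\sim P$, let $\|g\|_P=\E[g(X)^2]^{1/2}$. Products of sign vectors are taken
coordinatewise, and $\log$ has base two.

\paragraph{Markov Random Fields.}
A polynomial $\psi$ defines the MRF $P(x)\propto e^{\psi(x)}$. Its \emph{local
fields} are $p_v=\partial_v\psi$, its \emph{width} is $\max_v\|p_v\|_1$, and its
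\emph{order} is the size of the largest monomial of $\psi$. The \emph{strength}
of a pair $vw$ is $\|\partial_wp_v\|_{\max}$. The pairs of positive strength form
the \emph{dependency graph} $G$, with neighborhoods $N(v)$. The \emph{degree} of
the field is the maximum degree of $G$. A field of degree $d$ has order at most
$d+1$.

Throughout, the width is at most a fixed constant $\lambda\ge1$, which may be
arbitrarily large. Directly from the definition,
\begin{equation}\label{eq:basic}
\E[X_v\mid X_{-v}]=\tanh p_v(X),\qquad P(x^B)\le e^{2\lambda|B|}P(x).
\end{equation}
Hence each coordinate takes each value with probability at least
$\delta\coloneqq1/(1+e^{2\lambda})$, given any of the other coordinates.

\begin{definition}
\emph{Structure learning at level $\alpha\in(0,1]$} is the following task. Given
independent samples from $P$, output a subgraph of $G$ that contains every edge
of strength at least $\alpha$.
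\end{definition}

The learner knows the bounds on the width and on the degree or order, and must
succeed with probability $9/10$. Arithmetic operations and biased coin flips have
unit cost.

\paragraph{Sparse Noisy Parity.}
An example is a pair $(X,Y)\in\Omega\times\{-1,1\}$, where $X$ is uniform and
$\E[Y\mid X]=\rho\,\chi_S(X)$ for an unknown set $S$ and an unknown \emph{bias}
$\rho$.

\begin{definition}
A \emph{parity solver} receives $n,k,\gamma$ and independent examples with
$|S|\le k$ and $\rho\ge\gamma$, and outputs $S$ with probability at least $2/3$.
We denote by $\T(n,k,\gamma)\ge2$ a known bound on its running time, and hence on
its sample size, that is nonincreasing in $\gamma$.
\end{definition}

As in the model of \citet{al}, the solver knows only a bound on the noise rate.
We stop it after $\T$ steps on every input, and we assume nothing about its
output on other distributions. The case $k=n$ is learning parity with noise
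(LPN). The following reduction is standard \citep{bgs,km}.

\begin{proposition}\label{prop:converse}
An algorithm for structure learning at level $\gamma/2$, for fields on $n+1$
variables of width at most $1$ and degree at most $k$, gives a parity solver with
the same running time up to a factor $O(n)$.
\end{proposition}

\paragraph{Problem Formulation.}
We seek a converse to Proposition~\ref{prop:converse}. From the samples of an
unknown field we must produce examples that are \emph{statistically} close to
those of a single noisy parity under the uniform distribution. To preserve
exponents, we may lose only a small power of $\T$ and a small power of $n^k$.

\section{Reduction to Noisy Parity}\label{sec:reduction}

We measure dependence as in \citet{sv}.

\begin{definition}
Let $0<\beta<1$. A random sign vector $X$ is a \emph{$\beta$-source} if, for some
ordering of its coordinates, $|\E[X_i\mid X_{<i}]|\le\beta$ almost surely for
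every $i$.
\end{definition}

By \eqref{eq:basic}, a field of width $\lambda$ is a $\tanh(\lambda)$-source. All
our calls to the solver go through the next theorem.

\begin{keybox}
\begin{theorem}[Parity Sieve]\label{thm:sieve}
Let $(X,Y)$ be a random pair in $\Omega\times\{-1,1\}$. Suppose that $X$ becomes a
$\beta$-source after deleting at most $b$ unknown coordinates. Let
$\tau,\zeta\in(0,1)$, let $r\ge1$ be an integer, and set
\[
\theta=\frac{\log(1/\tau)}{\log(1/\beta)},\qquad
\gamma=(\tau^2n^{-\theta})^r,\qquad \T=\T(n,k,\gamma),\qquad
j=\Big\lceil\frac{\log n}{2\log(1/\beta)}\Big\rceil .
\]
From samples of $(X,Y)$ one can compute a list of
$L=O\big(2^b\,\T^{1/r}(n+\log\frac1\zeta)\big)$ sets of size at most $k$. With
probability $1-\zeta$, it contains every $S$ with $|S|\le k$ and
$|\E[Y\chi_S(X)]|\ge\tau$. The time and sample size are
$O\big(L\,\T\,n\,(jr+b+\log\T)\big)$.
\end{theorem}
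\end{keybox}

Each example given to the solver is the product of $2jr$ samples and one element
of a random subgroup. A product of $j$ samples has bounded total Fourier weight.
The subgroup then removes most of this weight while keeping one coefficient. A
further product of $2r$ such vectors makes the remainder invisible to a solver
that reads $\T$ examples. This last step is why the number of trials is only about
$\T^{1/r}$.

\subsection{Constant Strength Setting}

If $\beta$ and $\tau$ are constants, so is $\theta$, whatever the order of the
field. The sieve can then choose the directions in a Frank--Wolfe algorithm
\citep{fw} for logistic regression.

\begin{theorem}[Local Fields]\label{thm:fields}
Fix $\lambda\ge1$ and $\xi>0$. There is a constant $C$ with the following
property. For a field of width at most $\lambda$ and order at most $k+1$, and for
$\nu\in(0,1]$, one can compute polynomials $q_v$ in $x_{-v}$ with
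$\|p_v-q_v\|_P\le\nu$ for all $v$, in time
\[
F\cdot\T(n,k,1/F)^{1+\xi},\qquad F=n^{C\log(2/\nu)} .
\]
\end{theorem}

Reading off the graph by the usual argument requires $\nu=2^{-\Theta(k)}$, which
would give $F=n^{\Theta(k)}$. We show that much less accuracy suffices.

\begin{theorem}[Graphs of Unbounded Degree]\label{thm:graph}
Fix $\lambda\ge1$, $\alpha\in(0,1]$, $\xi>0$ and $m\ge2$. There is a constant $C$
such that the graph of a field of width at most $\lambda$ and order at most
$k+1\ge3$ can be recovered in time $F\cdot\T(n,k,1/F)^{1+\xi}$, where
\begin{enumerate}
\item[(i)] $F=n^C$, if every variable lies in at most $m$ monomials and every edge
has strength at least $\alpha$;
\item[(ii)] $F=n^{C\sqrt k\log k}$, if every edge lies in an inclusion-maximal
monomial $A$ of $\psi$ with $|\psi_A|\ge\alpha$.
\end{enumerate}
\end{theorem}

The hypothesis of (ii) is implied by the identifiability condition of \citet{km}.

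\subsection{Arbitrary Strength Setting}

For an edge of strength $1/n$ the preceding method has $\theta\approx\log n$, and
its overhead is superpolynomial even at constant degree. The strong edges force us
to multiply many samples, and this destroys the signal of the weak ones.

\begin{keybox}
\paragraph{Key Message.}
The cost of the sieve depends on the \emph{ratio} of $\log(1/\tau)$ to
$\log(1/\beta)$. We use the edges already found to cancel their own effect on the
samples. Then $\beta$ decreases together with the strength of the edges still
missing, and the ratio stays $o(d)$ at every scale.
\end{keybox}

\begin{definition}[Centered Inverse Weights]\label{def:weights}
Let $H$ be a subgraph of $G$, let $R\subseteq[n]$, and let $s\in\{-1,1\}^R$. For
$i\in R$, let $\Gamma$ be the connected component of $i$ in the induced graph
$H[R]$, and let $\bd(\Gamma)$ be the set of $H$-neighbors of $\Gamma$ outside
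$\Gamma$. Put $J_i=\bd(\Gamma)\cup\{l\in\Gamma:l<i\}$ and
\begin{equation}\label{eq:phi}
\phi_i(x)\coloneqq\frac{\mathbf 1\{x_i=s_i\}}{\hat\pi_i(x_{J_i})}-1,
\end{equation}
where $\hat\pi_i\in[\delta,1]$ is an empirical estimate of
$P(X_i=s_i\mid X_{J_i})$.
\end{definition}

We round these weights to random signs $U_i$ with
$\E[U_i\mid X]=\frac\delta2\phi_i(X)$, and we run the sieve on $U$. Two properties
matter. First, when $R$ is sparse and $H$ contains all strong edges, $U$ is a
$\beta$-source with small $\beta$, apart from a few coordinates. This holds for
every history, including those that point to a rare phase of the field. Second,
$\prod_i(1+\phi_i)$ is nonnegative and vanishes outside a subcube, however
inaccurate the estimates are. The signal of a missing edge therefore cannot be
canceled by errors in the weights.

\begin{keybox}
\begin{theorem}[Main Reduction]\label{thm:main}
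Fix $\lambda\ge1$ and $\xi>0$. There are a constant $C$ and a computable function
$f$ such that, for all $d\ge2$ and $\alpha\in(0,1]$, structure learning at level
$\alpha$ for fields of width at most $\lambda$ and degree at most $d$ can be done
in time
\[
f(d)\cdot n^{\xi d}\cdot F\cdot\T(n,d,1/F)^{1+\xi},\qquad
F=\big(2^d\,n^{d^{3/4}\log d}/\alpha\big)^C .
\]
\end{theorem}
\end{keybox}

\subsection{Complexity Perspective}

\paragraph{Exponents.}
Let $e_{\mathrm{par}}$ be the infimum of the $c\ge0$ for which there are a
computable $f$, a constant $C$, and a parity solver running in time
$f(k)\,(n/\gamma)^C\,n^{ck}$. Let $e_{\mathrm{MRF}}(\lambda)$ be the corresponding
infimum for structure learning at width $\lambda$, with running time
$f(d)\,(n/\alpha)^C\,n^{cd}$.

\begin{keybox}
\begin{corollary}[Equivalence]\label{cor:exponent}
For every $\lambda\ge1$, we have $e_{\mathrm{MRF}}(\lambda)=e_{\mathrm{par}}$.
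\end{corollary}
\end{keybox}

In particular, the exponent does not depend on the width. It is the same for a
single interaction as for the hardest field at any fixed temperature.

\paragraph{Polynomial Time.}
Taking $k=n$ in Theorems~\ref{thm:fields} and~\ref{thm:graph}(i) gives a statement
with no bound on the order.

\begin{corollary}\label{cor:lpn}
Suppose that LPN can be solved in time polynomial in $n/\gamma$. Then, for fixed
$\lambda$ and $\nu$, the local fields of every MRF of width at most $\lambda$ can
be learned to accuracy $\nu$ in polynomial time. The graph of every field as in
Theorem~\ref{thm:graph}(i) can also be recovered in polynomial time.
\end{corollary}

LPN is as hard for a uniformly random secret as for the worst one, since the
labels can be multiplied by a random parity. Thus \emph{worst-case} hardness of
either task in Corollary~\ref{cor:lpn} implies \emph{average-case} hardness of LPN
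with inverse-polynomial bias.

\section{Discussion}\label{sec:discussion}

\paragraph{Conclusion.}
Noisy parity has so far served as evidence that higher-order fields are hard to
learn. At bounded width it accounts for the whole exponent of the problem. Any
improvement in $e_{\mathrm{par}}$ carries over to all such fields, and any lower
bound on $e_{\mathrm{MRF}}(\lambda)$, however contrived the hard fields, is a lower
bound for noisy parity under the uniform distribution.

\paragraph{Limitations \& Future Work.}
The reductions are not practical, since $C$ grows exponentially with $\lambda$ and
$f$ is very large. We do not cover widths that grow with the degree. At constant
strength, the two directions meet at different noise levels:
Proposition~\ref{prop:converse} gives constant bias, whereas
Theorem~\ref{thm:graph} calls the solver with bias $1/F$. The exact equivalence
therefore concerns algorithms with polynomial dependence on $1/\alpha$ and
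$1/\gamma$. We leave open whether it also holds with the order in place of the
degree.

\appendix
\section{Proofs}\label{app:proofs}

Expectations are estimated from fresh samples by Hoeffding's inequality. Every
subroutine can be made to fail with probability at most $\zeta$ at the cost of a
factor $O(\log(1/\zeta))$. We take $\zeta$ small enough for a union bound over all
calls, and argue on the event that none fails. The resulting logarithmic factors
are absorbed in the stated running times.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:product}
Let $X$ be a $\beta$-source on $N$ coordinates, and let $j\ge1$ be an integer with
$\beta^{2j}\le1/N$. Let $g$ be the density, relative to the uniform measure, of a
product of $j$ independent copies of $X$. Then
\[
\sum_A\E[\chi_A(X)]^{2j}=\E_{\mathrm{unif}}[g^2]\le e .
\]
\end{lemma}

\begin{proof}
The Fourier coefficients of $g$ are $\E[\chi_A(X)]^j$, so the equality is
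Parseval's identity. Given the first $i-1$ coordinates of all the copies, their
$i$-th coordinates are independent, and their product has mean at most $\beta^j$
in absolute value. Hence $g(x)=\prod_i(1+x_im_i(x_{<i}))$ with $|m_i|\le\beta^j$.
Averaging $g^2$ over $x_N$, then $x_{N-1}$, and so on, gives
$\E_{\mathrm{unif}}[g^2]\le(1+\beta^{2j})^N\le e$.
\end{proof}

\begin{lemma}\label{lem:flat}
In the setting of Lemma~\ref{lem:product}, suppose that $\|q\|_1\le\Lambda$ and
$\|q\|_{\max}\le\epsilon$, where $\Lambda\ge1$. Then
$\E|q(X)|\le\sqrt2\,\Lambda\,\epsilon^{1/(4j)}$.
\end{lemma}

\begin{proof}
Let $p=2j/(2j-1)$. By H\"older's inequality and Lemma~\ref{lem:product},
\[
\E[q(X)^2]=\sum_Aq_A\sum_Bq_B\,\E[\chi_{A\triangle B}(X)]
\le\Lambda\Big(\sum_B|q_B|^p\Big)^{1/p}e^{1/(2j)}
\le\Lambda\,(\Lambda\epsilon^{p-1})^{1/p}\sqrt e
\le2\Lambda^2\epsilon^{1/(2j)} .\qedhere
\]
\end{proof}

The next two lemmas concern a field $P$ of width at most $\lambda$. They use a
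consequence of \eqref{eq:basic}: for every function $g$,
\begin{equation}\label{eq:shift}
\|x\mapsto g(x^B)\|_P\le e^{\lambda|B|}\|g\|_P .
\end{equation}

\begin{lemma}\label{lem:isolate}
Let $\|q\|_1\le\lambda$ and $|q_A|\ge a>0$. Let $V$ be a set of size at most $m$,
where $m\ge2$, that meets $A\triangle A'$ for every other monomial $A'$ of $q$.
Then
\[
\text{\rm(a)}\quad\|q\|_P\ge a\,e^{-\lambda m},\qquad\qquad
\text{\rm(b)}\quad\|q\|_P\ge\tfrac a2\,\big(e^{\lambda}\sqrt{m+1}\big)^{-u},
\quad\text{where }u=\big\lceil\sqrt m\,\log(4\lambda/a)\big\rceil .
\]
\end{lemma}

\begin{proof}
We have $2^{-|V|}\sum_{B\subseteq V}(-1)^{|A\cap B|}q(x^B)=q_A\chi_A(x)$. Taking
norms and using \eqref{eq:shift} gives (a).

For (b) we use the Chebyshev approximation of the AND function \citep{ns}. Let
$C_u$ be the Chebyshev polynomial of degree $u$, and put
$h(y)=C_u(\frac{m-y}{m-1})/C_u(\frac m{m-1})$. Since
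$C_u(1+y)\ge\frac12(1+\sqrt{2y})^u$ for $y\ge0$, the denominator is at least
$\frac12(1+m^{-1/2})^u\ge\frac122^{u/\sqrt m}\ge2\lambda/a$. Thus $h(0)=1$, and
$|h|\le a/(2\lambda)\le1$ on $[1,m]$.

As a function of $E\subseteq V$, the value $h(|E|)$ has a Fourier expansion
$\sum_Bc_B(-1)^{|B\cap E|}$ over the sets $B\subseteq V$ with $|B|\le u$. There are
at most $(m+1)^u$ such sets and $\sum_Bc_B^2\le1$, so
$\sum_B|c_B|\le(m+1)^{u/2}$. For every $x$,
\[
\Big|\sum_Bc_B(-1)^{|A\cap B|}q(x^B)\Big|
=\Big|\sum_{A'}q_{A'}\chi_{A'}(x)\,h\big(|(A\triangle A')\cap V|\big)\Big|
\ge a-\lambda\cdot\frac a{2\lambda}=\frac a2 .
\]
Take norms and apply \eqref{eq:shift}.
\end{proof}

\begin{lemma}[Edge Test]\label{lem:edge}
Let $g$ be a known $[-1,1]$-valued function of $x_{-v}$ with
$\|\tanh p_v-g\|_P\le\nu$. Using $\mathrm{poly}(n/\nu)$ samples and evaluations of
$g$, one can find a subset of $N(v)$ that contains every $w$ with
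$\|\partial_wp_v\|_P\ge4e^{3\lambda}\nu$.
\end{lemma}

\begin{proof}
For any function $h$ we have $|\partial_wh(x)|=\frac12|h(x)-h(x^{\{w\}})|$, so
$\|\partial_wh\|_P\le e^\lambda\|h\|_P$ by \eqref{eq:shift}. Apply this to
$h=\tanh p_v-g$. If $w\notin N(v)$, then $\partial_w\tanh p_v=0$ and
$\|\partial_wg\|_P\le e^\lambda\nu$. On $[-\lambda,\lambda]$ we have
$\tanh'\ge e^{-2\lambda}$. So if $\|\partial_wp_v\|_P\ge4e^{3\lambda}\nu$, then
$\|\partial_w\tanh p_v\|_P\ge4e^\lambda\nu$ and
$\|\partial_wg\|_P\ge3e^\lambda\nu$. Estimate $\|\partial_wg\|_P^2$ to within
$e^{2\lambda}\nu^2$, and accept $w$ if the estimate exceeds $4e^{2\lambda}\nu^2$.
\end{proof}

\subsection{The Parity Sieve}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
View $Z=(X,Y)$ as an element of the group $\{-1,1\}^{n+1}$. For a character
$\chi$, let $a_\chi=\E[\chi(Z)]^j$. These are the Fourier coefficients of the
density of a product of $j$ copies of $Z$. This density is the density of the
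undeleted coordinates of $X$, times a conditional density on at most $b+1$
coordinates. The latter has second moment at most $2^{b+1}$. By
Lemma~\ref{lem:product},
\begin{equation}\label{eq:weight}
\sum_\chi a_\chi^2\le2^{b+1}e\le W\coloneqq6\cdot2^b .
\end{equation}

Let $h$ be the least integer with $2^h\ge2W(3\T)^{1/r}$. In one \emph{trial}, draw
independent uniform $g_1,\dots,g_h\in\{-1,1\}^{n+1}$ and run the solver with
parameters $(n,k,\gamma)$. Each of its examples is the product of $2jr$ fresh
copies of $Z$ and of the $g_l$ indexed by a fresh uniform subset of $[h]$. Say
that $\chi$ \emph{survives} if $\chi(g_l)=1$ for all $l$. The density of an example
has Fourier coefficient $a_\chi^{2r}$ at a surviving $\chi$, and $0$ at every other
$\chi$.

Fix $S$ as in the statement, and let $\chi^*(x,y)=y\chi_S(x)$. Two distinct
nontrivial characters take independent uniform values at a uniform point. Hence
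$\chi^*$ survives with probability $2^{-h}$, and given this, so does each other
nontrivial character. By \eqref{eq:weight} and Markov's inequality, with
probability at least $2^{-h-1}$ the character $\chi^*$ survives and
\[
M\coloneqq\sum_{\chi\notin\{1,\chi^*\}\text{ surviving}}a_\chi^2
\le2W2^{-h}\le(3\T)^{-1/r}.
\]

On this event, compare the density of an example with $1+\rho\chi^*$, where
$\rho=a_{\chi^*}^{2r}$. The latter is the density of a noisy parity on $S$. Its
bias satisfies $\rho\ge\tau^{2jr}\ge\gamma$, because
$2j\le2+\log n/\log(1/\beta)$. The squared $L^2$ distance between the two densities
is a sum of terms $a_\chi^{4r}$ over the characters counted in $M$, so it is at
most $M^{2r}$. Their total variation distance is therefore at most
$M^r/2\le1/(6\T)$. The solver reads at most $\T$ examples, so it outputs $S$ with
probability at least $2/3-1/6$.

Each trial thus finds $S$ with probability at least $2^{-h-2}$. Run
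$L=\lceil2^{h+2}(n+\ln\frac1\zeta)\rceil$ trials and list the outputs of size at
most $k$. A union bound over at most $2^n$ sets gives the claim. One example costs
$O(n(jr+h))$ operations.
\end{proof}

\subsection{Constant Strength}

\begin{proof}[Proof of Theorem~\ref{thm:fields}]
Fix $v$. For polynomials $q,u$ in $x_{-v}$ with $\|q\|_1,\|u\|_1\le\lambda$, define
\[
\mathcal L(q)=\E[\ln(2\cosh q)-X_vq],\qquad \varrho_q=X_v-\tanh q,\qquad
\mathcal D_q(u)=\E[\varrho_q\,(u-q)] .
\]
Then $\mathcal L\ge0$ and $\mathcal L(0)=\ln2$. Since $\tanh'\le1$ and
$|u-q|\le2\lambda$, Taylor's formula gives, for $\eta\in[0,1]$,
\begin{equation}\label{eq:descent}
\mathcal L(q+\eta(u-q))\le\mathcal L(q)-\eta\,\mathcal D_q(u)+2\eta^2\lambda^2 .
\end{equation}
By \eqref{eq:basic} we also have
\begin{equation}\label{eq:gap}
\mathcal D_q(p_v)=\E[(\tanh p_v-\tanh q)(p_v-q)]\ge e^{-2\lambda}\|p_v-q\|_P^2 .
\end{equation}

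Put $a=e^{-2\lambda}\nu^2/4$ and start from $q=0$. In each step, attach to $X$ a
random sign $Y$ with $\E[Y\mid X]=\varrho_q/2$. Run the sieve with
$\beta=\tanh\lambda$, $b=0$, $\tau=a/(2\lambda)$ and $r=\lceil2/\xi\rceil$. Let
$\mathcal U$ consist of $0$ and of $\pm\lambda\chi_S$ for the listed sets
$S\not\ni v$. The list contains every $S$ of size at most $k$ with
$|\E[\varrho_q\chi_S]|\ge a/\lambda$. As $p_v$ has degree at most $k$ and
$\|p_v\|_1\le\lambda$, it follows that
\[
\mathcal D_q(p_v)\le\max_{u\in\mathcal U}\mathcal D_q(u)+a .
\]

Estimate each $\mathcal D_q(u)$ to within $a$. If no estimate exceeds $2a$, output
$q$. In that case $\mathcal D_q(p_v)\le4a$, and \eqref{eq:gap} gives
$\|p_v-q\|_P\le\nu$. Otherwise we have found $u$ with $\mathcal D_q(u)\ge a$, and
we replace $q$ by $q+\eta(u-q)$ with $\eta=a/(4\lambda^2)$. This keeps
$\|q\|_1\le\lambda$ and, by \eqref{eq:descent}, lowers $\mathcal L$ by at least
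$a^2/(8\lambda^2)$.

There are thus $O(\nu^{-4})$ steps, each adding at most one monomial. In every
call, $\theta=O(\log(2/\nu))$ and $\gamma\ge n^{-O(\log(2/\nu))}$. Summing the
costs over the steps and the vertices gives the stated time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Let $vw$ be an edge and let $q=\partial_wp_v$, so that $\|q\|_1\le\lambda$.

In case (i), $q$ has at most $m$ monomials, one of which, say $A$, has
$|q_A|\ge\alpha$. Form $V$ by choosing one element of $A\triangle A'$ for each
other monomial $A'$. Lemma~\ref{lem:isolate}(a) gives
$\|q\|_P\ge\kappa\coloneqq\alpha e^{-\lambda m}$.

In case (ii), let $A\cup\{v,w\}$ be the given maximal monomial, with
$v,w\notin A$. No other monomial of $q$ contains $A$, so we may take $V=A$.
Lemma~\ref{lem:isolate}(b), with $k$ in place of $m$, gives $\|q\|_P\ge\kappa$ for
an explicit $\kappa=2^{-O(\sqrt k\log k)}$.

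In both cases, apply Theorem~\ref{thm:fields} with $\nu=\kappa e^{-3\lambda}/4$,
and then Lemma~\ref{lem:edge} with $g=\tanh q_v$.
\end{proof}

\subsection{Arbitrary Strength}

We now prove Theorem~\ref{thm:main}. Implicit constants depend only on $\lambda$
and $\xi$. The symbol $f(d)$ denotes a computable function of $d,\lambda,\xi$ that
may change from line to line. Set
\[
\ell=\Big\lceil\frac2\xi\Big\rceil,\quad \beta_0=\tanh(\lambda+\ell),\quad
j_0=\Big\lceil\frac{\log(\ell(d+1))}{2\log(1/\beta_0)}\Big\rceil,\quad
\epsilon_0=\min\Big\{2^{-d^{1/4}},\ (2^{\ell+2}\lambda\ell)^{-8j_0}\Big\}.
\]
Then $j_0=O(\log d)$ and $\log(1/\epsilon_0)=\Theta(d^{1/4})$. Call $H$
\emph{$\epsilon$-complete} if it is a subgraph of $G$ containing every edge of
strength greater than $\epsilon$. The main step is to pass from an
$\epsilon$-complete graph to an $(\epsilon/2)$-complete one.

\paragraph{Setup.}
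Let $\epsilon\le\epsilon_0$, let $H$ be $\epsilon$-complete, and put
\begin{equation}\label{eq:parameters}
\nu=\frac{e^{-\lambda(d+3)}\epsilon}{16},\qquad
\tau=\frac\nu8\Big(\frac\delta2\Big)^{2d},\qquad
\beta=\epsilon^{1/(8j_0)},\qquad
g_0=\frac{\nu^2}4\Big(\frac{\delta^4}8\Big)^d .
\end{equation}
Fix a vertex $v$ and a set $K\not\ni v$ that contains all $H$-neighbors of $v$.
Let $D=N(v)\setminus K$ be the set of missing neighbors, and define
\[
\mu_K=\E[X_v\mid X_K],\qquad \mathcal V(K)=\|\tanh p_v-\mu_K\|_P^2 .
\]
Since $\mu_K=\E[\tanh p_v\mid X_K]$, for $K\subseteq K'\not\ni v$ we have
$\mathcal V(K)-\mathcal V(K')=\|\mu_{K'}-\mu_K\|_P^2$. Let
$\hat\mu_K\in[-1,1]$ be an empirical table that is within $\tau$ of $\mu_K$
everywhere.

A \emph{draw} for an assignment $z\in\{-1,1\}^K$ proceeds as follows.
\begin{enumerate}
\item Put each vertex outside $K\cup\{v\}$ in $R$ independently with probability
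\[
\eta=\frac{n^{-1/\ell}}{4(d+1)^\ell(|K|+d)},
\]
and choose uniform signs $s\in\{-1,1\}^R$. Abandon the draw if $H[R]$ has a
component with more than $d+\ell$ vertices.
\item Form the weights \eqref{eq:phi}, with each $\hat\pi_i$ within $\epsilon$ of
$P(X_i=s_i\mid X_{J_i})$ everywhere. Note that $|\phi_i|\le1/\delta$.
\item Define a pair $(U,Y)$. Sample $X$ from $P_z=P(\cdot\mid X_K=z)$ by rejection.
Given $X$, choose independent signs $U_1,\dots,U_n,Y$. Their means are
$\frac\delta2\phi_i(X)$ for $U_i$ with $i\in R$, zero for $U_i$ with $i\notin R$,
and $\frac12(X_v-\hat\mu_K(z))$ for $Y$.
\item Run the sieve on $(U,Y)$ with parameters $\beta$, $\tau$, $k=b=d$ and
$r=\ell$.
\end{enumerate}

The field $p_v$ depends only on $x_{K\cup D}$. Let
\[
o(z)=\max_{y\in\{-1,1\}^D}|\tanh p_v(z,y)-\mu_K(z)|,
\]
and let $y(z)$ attain the maximum. The draw is \emph{good} if
\begin{enumerate}
\item[(G1)] $D\subseteq R$ and $s_D=y(z)$;
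\item[(G2)] no vertex of $R\setminus D$ is adjacent in $G$ to $K\cup D$;
\item[(G3)] every ball of radius $\ell$ in $G$ contains at most $\ell$ vertices of
$R\setminus D$.
\end{enumerate}
Condition (G1) has probability at least $(\eta/2)^d$ and is independent of the
other two. Condition (G2) fails with probability at most $\eta d(|K|+d)\le1/4$. A
ball of radius $\ell$ has at most $(d+1)^\ell$ vertices, so (G3) fails with
probability at most $n(\eta(d+1)^\ell)^{\ell+1}\le1/4$. Hence
\begin{equation}\label{eq:good}
\Pr[\text{the draw is good}]\ge\tfrac12(\eta/2)^d .
\end{equation}
In a good draw, every component of $H[R]$ either lies in $D$, or lies in
$R\setminus D$ and has at most $\ell$ vertices. In particular, a good draw is not
abandoned.

\begin{lemma}[Small Bias]\label{lem:whiten}
In a good draw, $U$ is a $\beta$-source after the coordinates in $D$ are deleted.
\end{lemma}

\begin{proof}
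The coordinates outside $R$ are independent fair signs and may be ignored. Fix
$i\in R\setminus D$, let $I=\{l\in R\setminus D:l<i\}$, and fix a value $u$ of
$U_I$. The law of $X$ given $U_I=u$ is
\[
P^*(x)\propto P_z(x)\prod_{l\in I}\Big(1+\frac\delta2u_l\phi_l(x)\Big),
\]
and $\E[U_i\mid U_I=u]=\frac\delta2\E_{P^*}[\phi_i]$. We bound this in three
steps.

\emph{Step 1: the posterior has no predictable coordinate outside $K$.} Each
factor of the product lies in $[\frac12,\frac32]$, and $\phi_l$ depends only on
vertices within distance $\ell$ of $l$. By (G3), a given coordinate affects at most
$\ell$ factors. Flipping $w\notin K$ therefore changes $P^*$ by a factor of at most
$e^{2\lambda}3^\ell\le e^{2(\lambda+\ell)}$. So under $P^*$, the conditional mean
of $X_w$ given any other coordinates is at most $\beta_0$ in absolute value.

\emph{Step 2: reduction to the missing monomials.} Let $\Gamma$ be the component of
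$i$. Let $\mathcal F$ be the $\sigma$-field generated by all coordinates except
$\{l\in\Gamma:l\ge i\}$. Then $X_K$ and $X_{J_i}$ are $\mathcal F$-measurable. So
is $\phi_l$ for every $l\in I$, because any other component, together with its
boundary, is disjoint from $\Gamma$. Hence $P^*$ and $P$ have the same conditional
law given $\mathcal F$. Write $\pi=P(X_i=s_i\mid\mathcal F)$ and
$\bar\pi=\E_P[\pi\mid X_{J_i}]$. Since $\hat\pi_i\ge\delta$ and
$|\hat\pi_i-\bar\pi|\le\epsilon$,
\begin{equation}\label{eq:bias}
\big|\E[U_i\mid U_I=u]\big|
=\frac\delta2\,\Big|\E_{P^*}\Big[\frac{\pi}{\hat\pi_i}-1\Big]\Big|
\le\frac12\,\E_{P^*}|\pi-\bar\pi|+\frac\epsilon2 .
\end{equation}

Let $\Delta$ be the part of $\psi$ formed by the monomials that meet $\Gamma$ but
are not contained in $\Gamma\cup\bd(\Gamma)$. Each of them contains an edge that is
missing from $H$. Thus $\|\Delta\|_{\max}\le\epsilon$ and
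$\|\Delta\|_1\le\lambda\ell$. Let $\pi^0$ be defined like $\pi$, but for the field
with polynomial $\psi-\Delta$. It is a function of $X_{J_i}$ alone. Put
$M(x)=\max_{B\subseteq\Gamma}|\Delta(x^B)|$. The unnormalized weights that define
$\pi$ and $\pi^0$ differ by factors in $[e^{-M},e^M]$, so
$|\pi-\pi^0|\le1-e^{-2M}\le2M$. Therefore
\begin{equation}\label{eq:compare}
|\pi-\bar\pi|\le|\pi-\pi^0|+\big|\E_P[\pi-\pi^0\mid X_{J_i}]\big|
\le2M+2\,\E_P[M\mid X_{J_i}] .
\end{equation}

\emph{Step 3: the missing monomials are small.} Let $\Gamma^+$ consist of $\Gamma$
and its $G$-neighbors. This set has at most $\ell(d+1)$ vertices, contains $J_i$
and all variables of $\Delta$, and is disjoint from $K$ by (G2). By Step 1,
$X_{\Gamma^+}$ is a $\beta_0$-source under $P^*$. It is also a $\beta_0$-source
under the law $Q$ that draws $X_{J_i}$ from $P^*$ and then the other coordinates
from $P(\cdot\mid X_{J_i})$. Apply Lemma~\ref{lem:flat}, with $j=j_0$, to each of
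the at most $2^\ell$ polynomials $x\mapsto\Delta(x^B)$. This shows that both
$\E_{P^*}[M]$ and $\E_Q[M]=\E_{P^*}\big[\E_P[M\mid X_{J_i}]\big]$ are at most
$2^\ell\sqrt2\,\lambda\ell\,\epsilon^{1/(4j_0)}$. By \eqref{eq:bias} and
\eqref{eq:compare},
\[
\big|\E[U_i\mid U_I=u]\big|
\le2^{\ell+1}\sqrt2\,\lambda\ell\,\epsilon^{1/(4j_0)}+\frac\epsilon2
\le2^{\ell+2}\lambda\ell\,\epsilon^{1/(4j_0)}\le\beta ,
\]
where the last inequality uses $\epsilon\le\epsilon_0$.
\end{proof}

For a set $S$, let $S^+$ be the set of vertices other than $v$ within
$H$-distance $d$ of $S$.

\begin{lemma}[Signal]\label{lem:signal}
If $o(z)\ge\nu/2$ and the draw is good, there is a nonempty $S\subseteq D$ such
that
\[
|\E[Y\chi_S(U)]|\ge\tau\qquad\text{and}\qquad
\E_{P_z}\big[(\mu_{K\cup S^+}-\mu_K)^2\big]\ge(\delta^4/4)^d\,o(z)^2 .
\]
\end{lemma}

\begin{proof}
For $i\in D$, the component of $i$ lies in $D$, and $v$ has no $H$-neighbor in $D$.
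Hence $\phi_i$ depends only on the coordinates in $\{i\}^+$, and in particular not
on $x_v$. By (G1), the function $\Pi=\prod_{i\in D}(1+\phi_i)$ vanishes unless
$x_D=y(z)$, in which case it is at least $1$. Using \eqref{eq:basic},
\[
\big|\E_{P_z}[(X_v-\mu_K)\,\Pi]\big|=o(z)\,\E_{P_z}[\Pi]\ge\delta^d\,o(z).
\]
Expand $\Pi=\sum_{S\subseteq D}\phi_S$, where $\phi_S=\prod_{i\in S}\phi_i$, and let
$a_S=\E_{P_z}[(X_v-\mu_K)\phi_S]$. As $a_\emptyset=0$, some nonempty $S\subseteq D$
has $|a_S|\ge(\delta/2)^do(z)$. For this set,
\[
|\E[Y\chi_S(U)]|\ge\tfrac12(\delta/2)^{|S|}|a_S|-\tfrac12|\hat\mu_K(z)-\mu_K(z)|
\ge2\tau-\tfrac\tau2\ge\tau .
\]
Moreover $a_S=\E_{P_z}[(\mu_{K\cup S^+}-\mu_K)\phi_S]$ and
$|\phi_S|\le\delta^{-d}$. The Cauchy--Schwarz inequality gives the second claim.
\end{proof}

A \emph{search} performs, for every $z\in\{-1,1\}^K$, enough draws that one of them
is good with high probability. By \eqref{eq:good},
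$O((2/\eta)^d\log(1/\zeta))$ draws suffice. It returns the union of all the lists.

\begin{lemma}[Progress]\label{lem:progress}
If $\mathcal V(K)\ge\nu^2$, a search returns a set $S$ with
$\mathcal V(K)-\mathcal V(K\cup S^+)\ge3g_0$.
\end{lemma}

\begin{proof}
Let $\mathcal Z=\{z:o(z)\ge\nu/2\}$. Since $\E[o(X_K)^2]\ge\mathcal V(K)$, we have
$\E[o(X_K)^2\mathbf 1\{X_K\in\mathcal Z\}]\ge\frac34\nu^2$. For each
$z\in\mathcal Z$, consider a good draw. By Lemma~\ref{lem:whiten} the hypothesis of
Theorem~\ref{thm:sieve} holds, so the set $S_z\subseteq D$ of
Lemma~\ref{lem:signal} is listed. The set $D$ has at most $2^d$ subsets. Hence, for
some listed $S$, the assignments $z$ with $S_z=S$ contribute at least
$2^{-d}\cdot\frac34\nu^2$ to the last expectation. For this set,
\[
\|\mu_{K\cup S^+}-\mu_K\|_P^2\ge(\delta^4/4)^d\cdot2^{-d}\cdot\tfrac34\nu^2=3g_0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
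\emph{Initialization.} If $vw$ has strength greater than $\epsilon_0$, then
Lemma~\ref{lem:isolate}(b), with $V=N(v)$, $m=d$ and $a=\epsilon_0$, gives
$\|\partial_wp_v\|_P\ge2^{-O(d^{3/4}\log d)}$. Theorem~\ref{thm:fields} with $k=d$
and Lemma~\ref{lem:edge} therefore produce an $\epsilon_0$-complete graph within
the stated time.

\emph{One round.} Let $H$ be $\epsilon$-complete, with $\epsilon\le\epsilon_0$. For
each $v$, start with $K$ equal to the set of $H$-neighbors of $v$, and repeat the
following. Run a search. For each returned $S$, estimate
$\|\mu_{K\cup S^+}-\mu_K\|_P^2$ to within $g_0$. If some estimate is at least
$2g_0$, replace $K$ by the corresponding $K\cup S^+$. Otherwise stop.

The polynomial $p_v$ has at most $2^d$ monomials, and those not contained in the
initial $K$ have coefficients of size at most $\epsilon$. So $\tanh p_v$ is
uniformly within $2^d\epsilon$ of a function of $X_K$, and initially
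$\mathcal V(K)\le4^d\epsilon^2$. Each replacement lowers $\mathcal V(K)$ by at
least $g_0$. By \eqref{eq:parameters}, there are at most
$4^d\epsilon^2/g_0=2^{O(d)}$ replacements, a number independent of $n$ and
$\epsilon$. Since $|S^+|\le d(d+1)^d$, we always have $|K|\le f(d)$.

When the loop stops, Lemma~\ref{lem:progress} gives $\mathcal V(K)<\nu^2$, so
$\|\tanh p_v-\hat\mu_K\|_P\le2\nu$. If $vw$ has strength greater than $\epsilon/2$,
then Lemma~\ref{lem:isolate}(a) with $V=N(v)$ gives
\[
\|\partial_wp_v\|_P\ge e^{-\lambda d}\epsilon/2=4e^{3\lambda}\cdot2\nu .
\]
Lemma~\ref{lem:edge}, applied with $g=\hat\mu_K$ and accuracy $2\nu$, finds all
such $w$ and only true neighbors. Doing this for every $v$ yields an
$(\epsilon/2)$-complete graph. We perform rounds until $\epsilon<\alpha$, and
output $H$.

\emph{Running time.} There are at most $\log(2/\alpha)$ rounds, and in each of them
$\alpha\le\epsilon\le\epsilon_0$. A round makes
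$f(d)\,n^{1+d/\ell}\log(1/\zeta)$ draws, and $d/\ell\le\xi d/2$. Every table
involves at most $f(d)$ variables, and each assignment to them has probability at
least $\delta^{f(d)}$. So an estimate costs
$f(d)\,\mathrm{poly}(n/\alpha)\log(1/\zeta)$, and a sample from $P_z$ costs
$f(d)\log(1/\zeta)$ samples from $P$. In every call to the sieve,
$\beta\le1/8$, $\tau=2^{-O(d)}\epsilon$, and
\[
\theta=8j_0\,\frac{\log(1/\tau)}{\log(1/\epsilon)}
=O(\log d)\Big(1+\frac{O(d)}{\log(1/\epsilon_0)}\Big)=O(d^{3/4}\log d).
\]
Hence $\gamma=(\tau^2n^{-\theta})^\ell\ge1/F$ for a suitable $C$. With
$\T=\T(n,d,1/F)$, each call, together with the estimates for its list, costs
$f(d)\,\mathrm{poly}(n/\alpha)\,\T^{1+\xi/2}$ up to logarithmic factors.
Multiplying these bounds proves the theorem.
\end{proof}

\subsection{Equality of Exponents}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Multiply each label by an independent sign of mean $1/2$. The pair $(X,Y)$ then has
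density $1+\frac\rho2y\chi_S(x)$, which is proportional to $\exp(t\,y\chi_S(x))$
with $t=\operatorname{artanh}(\rho/2)\in[\gamma/2,1]$. This is a field of width at
most $1$. Its graph is a clique on $S$ and the label, and all its edges have
strength $t$. The set $S$ is the neighborhood of the label.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
Proposition~\ref{prop:converse} gives
$e_{\mathrm{par}}\le e_{\mathrm{MRF}}(\lambda)$. Conversely, let
$c>e_{\mathrm{par}}$ and $\xi>0$, and take a solver with
$\T(n,k,\gamma)=f_0(k)(n/\gamma)^{C_0}n^{ck}$. By Theorem~\ref{thm:main}, structure
learning takes time at most
\[
f_1(d)\,\alpha^{-C_1}\,n^{(c+c\xi+\xi)d+C_1d^{3/4}\log d}
\]
for a computable $f_1$ and a constant $C_1$. There is a constant $C_2$ with
$C_1d^{3/4}\log d\le\xi d+C_2$ for all $d\ge2$. Hence
$e_{\mathrm{MRF}}(\lambda)\le c+c\xi+2\xi$. Let $\xi\to0$ and
$c\to e_{\mathrm{par}}$.
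\end{proof}

\end{document}
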